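# Reliability of Interval Predictors: a Short Proof by Nested Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calafiore and Campi showed that the smallest linear interval predictor consistent with $N$ i.i.d. observations has reliability at least $1-\epsilon$, with confidence $1-\delta$, whenever $\epsilon\delta=(n+2)/(N+1)$, where $n$ is the number of regressors. This paper gives a short, self-contained proof, with the same constant and no assumption on the distribution. The argument rests on the fact that two intervals with a common center are nested. It needs no support constraints, Helly theorem or duality, and its only computation is one homogeneous linear system. A bound for weakly dependent observations follows in a few more lines.

**Keywords:** Interval prediction, Reliability, Leave-one-out, Scenario optimization.

## 1 Introduction

Why should an interval model that fits $N$ observations also fit the next one? The main result of Calafiore and Campi [1, Theorem 2] guarantees that it usually does, whatever the distribution of the data. The standard proof has three stages before any probability is computed. One introduces the optimal model for $N+1$ observations. One checks that a mispredicted observation is a *support constraint* of this larger problem, meaning that its removal changes the solution. Finally, one shows that there are at most $n+2$ support constraints.

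In [1], the last stage takes a lemma on hyperplanes, a descent on the dimension and Helly's theorem. Shorter derivations apply Helly's theorem directly, see [3], [9] and [7, Section 6.5.1]. The closest to the present work apply Radon's theorem to the full-sample solution together with the solutions obtained by removing one constraint, see [11, Lemma 3.8] and [12, Appendix A]. The recent exchangeability proof in [4] takes a bound on the number of determining observations as a hypothesis.

In this paper, the three stages are replaced by one. Among any $n+3$ interval models, two disjoint groups have weighted averages that differ only in their additive width, so that one average contains the other. For leave-one-out models, the wider average then fits all the data, and optimality rules this out if each model misses its own deleted observation. The problem with $N+1$ observations is never solved, and degenerate data need no separate treatment.

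Two ingredients are borrowed. Splitting a linear dependence according to its signs is the device by which Radon [10] proved Helly's theorem. Passing from a leave-one-out count to a probability bound is classical, see [8], and is done here as in [1]. The contribution is the nesting step, which shortens the Radon argument by removing the full-sample solution and its support constraints. Sharper confidence bounds, with longer proofs, are given in [5] and [6].

Section 2 describes the models and Section 3 proves the main result. Section 4 considers dependent observations. The nesting step is in the Appendix.

## 2 Interval models and consistency

An *observation* is a pair $x=(\varphi,y)\in\mathbb R^n\times\mathbb R$. A *model* is a vector $w=(\theta,r,\gamma)$, with $\theta\in\mathbb R^n$ and $r,\gamma\ge0$. It assigns to the regressor $\varphi$ the interval with center $\varphi^T\theta$ and half-width $r\|\varphi\|+\gamma$.

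**Definition 1** *The model $w$ covers the observation $(\varphi,y)$ if*

$$|y-\varphi^T\theta|\le r\|\varphi\|+\gamma, \tag{1}$$

*and misses it otherwise. It is consistent with a batch of observations if it covers all of them.*

By an *average* we mean a convex combination. It follows from (1) and the triangle inequality that an observation covered by several models is covered by each of their averages.

### 2.1 Optimal models

Fix $\alpha\ge0$. The construction in [1] minimizes the size $\mu(w)=\gamma+\alpha r$ over the models consistent with a given finite batch. This linear program is feasible (take $\gamma$ large) and bounded below, so its solutions form a nonempty closed convex set.

If there are several solutions, we take the one of least Euclidean norm, a customary choice (see [2] for convex tie-break rules). Thus, say that $w$ is *better* than $w'$ if

$$\mu(w)<\mu(w'),\qquad\text{or}\qquad \mu(w)=\mu(w')\ \text{ and }\ \|w\|<\|w'\|.$$

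**Definition 2** *The optimal model for a batch is the consistent model that is better than every other consistent model.*

The tie-break has no effect when the linear program has a unique solution. Otherwise some convention is indispensable, since the main result is false for an arbitrary choice among the solutions, see Section A.2. The optimal model is a semialgebraic, hence measurable, function of the data.

Only one property of this ordering is needed:

$$\text{no model is an average of models that are all better than it.} \tag{2}$$

Indeed, let $w$ be an average, with positive weights, of better models $w_k$. Since $\mu$ is linear and $\mu(w_k)\le\mu(w)$, all these sizes are equal. Then $\|w_k\|<\|w\|$ for every $k$, which contradicts the triangle inequality.

## 3 Reliability for i.i.d. observations

Let $P$ be the unknown distribution of one observation, and let $\hat w_N$ be the optimal model for $x(1),\dots,x(N)$.

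**Definition 3** *The reliability of a model $w$ is $R(w)\doteq P\{x: w\text{ covers }x\}$. We also write $V(w)\doteq1-R(w)$.*

The geometry is easiest to see when $n=1$ and $r$ is fixed at zero. A model is then a strip around the line $y=\theta\varphi$. Take three strips with slopes $\theta_1<\theta_2<\theta_3$, each covering all the data except for one point, a different point for each strip. Some average of the first and the third has slope $\theta_2$, and it covers the point missed by the second. This average and the second strip have the same axis, so the wider of the two covers all the data. Theorem 3 in the Appendix is this observation in general dimension.

The following is Theorem 2 of [1].

**Theorem 1** *Let $x(1),\dots,x(N)$ be i.i.d. with arbitrary distribution $P$. If $\epsilon,\delta>0$ satisfy*

$$\epsilon\delta=\frac{n+2}{N+1},$$

*then*

$$\mathrm{Prob}\{R(\hat w_N)\ge1-\epsilon\}\ge1-\delta. \tag{3}$$

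**Proof.** Draw one more independent observation $x(N+1)$. For $k=1,\dots,N+1$, let $w_k$ be the optimal model for the $N$ observations other than $x(k)$. This model has the same distribution as $\hat w_N$ and is independent of $x(k)$, so

$$\mathrm{Prob}\{w_k\text{ misses }x(k)\}=E[V(\hat w_N)].$$

By Theorem 3, at most $n+2$ of these $N+1$ events can occur together. Summing over $k$ gives $(N+1)E[V(\hat w_N)]\le n+2$, and Markov's inequality yields

$$\mathrm{Prob}\{V(\hat w_N)>\epsilon\}\le\frac{n+2}{\epsilon(N+1)}=\delta.\qquad\square$$

The objective enters only through (2). The same proof therefore applies to any convex objective followed by any finite list of convex tie-break criteria, such as the lexicographic rule, provided that they select a unique model.

## 4 Reliability for weakly dependent observations

This section is not needed for Theorem 1. Let $\{x(k)\}_{k\in\mathbb Z}$ be strictly stationary with marginal distribution $P$. Dependence is measured by the two-sided coefficient used in [1].

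**Definition 4** *For an integer $T\ge1$, let $Q$ be the conditional distribution of $x(0)$ given $\{x(j):|j|\ge T\}$. Then $\beta(T)\doteq E[\sup_S|Q(S)-P(S)|]$, where $S$ ranges over the Borel sets.*

**Theorem 2** *For a strictly stationary process, (3) holds whenever $\epsilon,\delta>0$ satisfy*

$$\epsilon\delta=\inf_{T\ge1}\left\{\frac{(n+2)(2T-1)}{N}+\beta(T)\right\}.$$

**Proof.** We may assume $\epsilon\le1$. Fix $T$. For $k=1,\dots,N$, let $w_k$ be the optimal model for the observations $x(j)$ with $1\le j\le N$ and $|j-k|\ge T$. Let $C_k$ be the event that $w_k$ misses one of $x(1),\dots,x(N)$. Outside $C_k$ we have $w_k=\hat w_N$, by Definition 2.

Distinct indices $k$ that are congruent modulo $2T-1$ withhold disjoint blocks of observations. By Theorem 3, at most $(n+2)(2T-1)$ of the events $C_k$ occur together. We can thus fix $k$ such that

$$\mathrm{Prob}(C_k)\le(n+2)(2T-1)/N.$$

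Let $A\doteq\{V(w_k)>\epsilon\}$. Both $w_k$ and $A$ are determined by $\{x(j):|j-k|\ge T\}$. Conditioning on these variables, and using Definition 4 and stationarity, we obtain

$$\mathrm{Prob}(A\cap C_k)\ge\mathrm{Prob}(A\cap\{w_k\text{ misses }x(k)\})\ge\epsilon\,\mathrm{Prob}(A)-\beta(T).$$

Since $\{V(\hat w_N)>\epsilon\}\subseteq A\cup C_k$, it follows that

$$\epsilon\,\mathrm{Prob}\{V(\hat w_N)>\epsilon\}\le\epsilon\,\mathrm{Prob}(A)+\mathrm{Prob}(C_k\setminus A)\le\mathrm{Prob}(C_k)+\beta(T).$$

Taking the infimum over $T$ completes the proof. $\square$

For $T=1$ this is the bound in Theorem 3 of [1]. For $T>1$, the proof in [1] passes to the subsequence $x(1),x(T+1),\dots$. If the model is fitted to that subsequence, each $w_k$ above withholds a single observation, and the same argument gives $\epsilon\delta=(n+2)/\lceil N/T\rceil+\beta(T)$, which is at least as good as the bound in [1]. For the model fitted to all the data, the constant $(n+2)/\lfloor N/T\rfloor$ stated in [1] is not recovered here: ours is larger by a factor of up to two.

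## A Appendix

### A.1 The nesting argument

**Theorem 3** *Let $D$ be a finite batch of observations. Let $w_1,\dots,w_m$ be the optimal models for $m$ sub-batches of $D$, where each observation is withheld from at most one sub-batch. Then at most $n+2$ of the $w_k$ are inconsistent with $D$.*

**Proof.** Suppose that $w_k=(\theta_k,r_k,\gamma_k)$, $k=1,\dots,n+3$, are all inconsistent with $D$. The $n+2$ homogeneous equations

$$\sum_k\lambda_k=0,\qquad\sum_k\lambda_k\theta_k=0,\qquad\sum_k\lambda_kr_k=0$$

in $n+3$ unknowns have a nonzero solution. Scale it so that its positive entries sum to $1$, and hence its negative entries to $-1$. The two averages

$$w^+\doteq\sum_{\lambda_k>0}\lambda_kw_k,\qquad w^-\doteq\sum_{\lambda_k<0}|\lambda_k|\,w_k$$

have the same $\theta$ and the same $r$. Let $w$ be one with the larger $\gamma$. By (1), it covers whatever either of them covers.

Each observation is missed by at most one $w_k$, and no index $k$ enters both averages. Each observation is therefore covered by $w^+$ or by $w^-$, and so by $w$.

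Thus $w$ is consistent with $D$. In particular, it differs from every $w_k$, $k\le n+3$, and is consistent with every sub-batch. By optimality, each of these $w_k$ is better than $w$. This contradicts (2). $\square$

### A.2 Ties cannot be broken arbitrarily

This example serves only to explain the convention in Section 2.1. Let $n=2$, $M\ge3$ and $N=18M$, and set $u_j=(\cos(\pi j/M),\sin(\pi j/M))$ for $j=1,\dots,M$. Let $P$ give mass $1/2$ to the observation $(\varphi,y)=(0,1)$ and mass $9/N$ to each $(u_j,0)$.

Suppose that the sample contains $(0,1)$ and omits some $(u_j,0)$. Every consistent model then has $\gamma\ge1$. Since $|u_i^Tu_j|\le\cos(\pi/M)$ for $i\ne j$, the model

$$\theta=u_j/\cos(\pi/M),\qquad r=0,\qquad\gamma=1$$

is consistent and has minimal size. It misses $(u_j,0)$, so $V=9/N$.

The number $Z$ of omitted points $(u_j,0)$ has mean $M(1-9/N)^N$, which tends to infinity with $M$. The omissions are pairwise negatively correlated, because $1-18/N\le(1-9/N)^2$. Hence $\mathrm{Var}(Z)\le E[Z]$, and Chebyshev's inequality gives $\mathrm{Prob}\{Z=0\}\le1/E[Z]\to0$. The observation $(0,1)$ appears with probability $1-2^{-N}$.

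A rule that selects such a model whenever possible therefore has $V>8/(N+1)$ with probability tending to one. For large $M$, this violates (3) with $\epsilon=8/(N+1)$ and $\delta=1/2$.
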